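# A short proof of Chubanov's theorem on linear systems having a binary solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chubanov proved that, for integer $A$ and $b$, strongly polynomial time suffices to find a solution of $Ax=b$, $\mathbf 0\le x\le\mathbf 1$, or to conclude that no 0,1-solution exists. This paper derives that theorem from one invariant of a reweighted least-squares algorithm. For $n$ variables and independent equations, the algorithm takes $O(n^5)$ arithmetic operations as it stands and $O(n^4)$ with rank-one updates.

## 1 Introduction

This paper gives a short proof of the main result of Chubanov [5, Theorem 5.1]: there is a strongly polynomial algorithm which, given an integer system $Ax=b$, $\mathbf 0\le x\le \mathbf 1$, in $n$ variables, returns a solution or correctly reports that no 0,1-vector is a solution. The running time proved in [5] has an exponent of about $6.09$. We solve the same task by a different algorithm with a smaller exponent. The result is known to imply that linear programming is solvable in polynomial time (see [4]).

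The original argument has been simplified several times. Basu, De Loera, and Junod [1] shortened its geometric lemmas. Végh and Zambelli [12] replaced its recursion by an iterative procedure with rounding. Chubanov [6] applied von Neumann's algorithm to a homogenized system, and Peña and Soheili [11] showed that the perceptron algorithm can serve instead. The proofs obtained from [6, 11, 12] share one plan. An inner procedure builds a vector of multipliers, a convergence estimate bounds its number of steps, a separate argument turns the multipliers into a bound on one variable, and an outer loop fixes that variable. (Strongly polynomial algorithms for general linear programming were announced in 2026, first by OpenAI; see Li, Tang, and Fang [10]. They are far more involved and have much larger exponents. We do not use them.)

Our algorithm has a single loop and keeps only a system of equations and $n$ counters between $1$ and $n$. Its correctness follows from completing a square, and its termination from counting. The proof needs no homogenization, inner procedure, convergence estimate, separation theorem, or rounding. The only external result it uses is that Gaussian elimination is strongly polynomial.

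Several ingredients are borrowed. Turning a bound into an equation once all 0,1-solutions must attain it is the idea of [5]. Weighted sums of the inequalities $y_j(1-y_j)\ge0$, with the weight of a violated constraint raised at each step, come from the form of the ellipsoid method due to Burrell and Todd [2] (see also Lamperski, Freund, and Todd [9]). Estimating how a least-squares optimum responds to a raised weight is familiar from the approximation algorithms of Christiano et al. [3] and Ene and Vladu [8]. What appears to be new is the use of consecutive squares as weights, together with the invariant in Lemma 3.1. The contribution is the proof, and no record in running time is claimed.

Three sections follow. Section 2 contains the linear algebra. Section 3 presents the algorithm and its invariant. Section 4 deduces the theorem and two corollaries.

## 2 Weighted least squares

The system under consideration is

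$$Ax=b,\quad \mathbf 0\le x\le\mathbf 1, \tag{2.1}$$

where $A$ is an integer $m\times n$ matrix, $n\ge 1$, and $b$ is an integer vector. The symbols $\mathbf 0$, $\mathbf 1$, and $e_i$ stand for the zero vector, the vector of ones, and the $i$-th unit vector.

### 2.1 Gaussian elimination

An algorithm is strongly polynomial if its number of arithmetic operations, including comparisons, is polynomial in the dimensions of the input, and the binary sizes of all numbers it computes are polynomial in the size of the input.

We use the following classical fact (Edmonds [7]). Given $p$ linear equations in $q$ unknowns with integer coefficients, Gaussian elimination decides whether they are consistent and, if so, selects an equivalent subsystem with independent rows. For a nonsingular square matrix it also yields the determinant, the inverse, and the solution. It takes $O(pq^2)$ operations on integers of polynomial size, fractions being returned with the determinant as their denominator.

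As in [5], we assume that $A$ has rank $m$. For an arbitrary $A$, a preliminary elimination of $O(mn^2)$ operations either achieves this or shows that (2.1) is infeasible.

### 2.2 Centers

For a vector $k=(k_1,\dots,k_n)$ of positive integers, define

$$f_k(y)=\sum_{j=1}^n k_j^2\,y_j(1-y_j).$$

This function is nonnegative on the unit cube and *vanishes at every 0,1-vector*, whatever $k$ is.

Let $L=\{y\mid By=d\}$, where $B$ has independent rows, and let $D=\operatorname{diag}(k_1^2,\dots,k_n^2)$. Maximizing $f_k$ over $L$ is a weighted least-squares problem, with optimality conditions

$$\begin{pmatrix}2D&B^T\\ B&0\end{pmatrix}\begin{pmatrix}x\\ \lambda\end{pmatrix}=\begin{pmatrix}D\mathbf 1\\ d\end{pmatrix}. \tag{2.2}$$

**Proposition 2.1** *The matrix of (2.2) is nonsingular. The vector $x$ determined by (2.2) lies in $L$, and*

$$f_k(y)=f_k(x)-\sum_{j=1}^n k_j^2\,(y_j-x_j)^2\qquad\text{for all } y\in L. \tag{2.3}$$

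**Proof.** Suppose $2Dv+B^T\mu=\mathbf 0$ and $Bv=\mathbf 0$. Then $2v^TDv=-(Bv)^T\mu=0$, so $v=\mathbf 0$. The independence of the rows of $B$ gives $\mu=\mathbf 0$. Hence the matrix is nonsingular.

The second block of (2.2) says that $x\in L$. For $y\in L$ and $v=y-x$, expanding $f_k$ gives

$$f_k(y)=f_k(x)+(D\mathbf 1-2Dx)^Tv-v^TDv,$$

and the middle term equals $\lambda^TBv=0$. ∎

Thus $x$ is the unique maximizer of $f_k$ over $L$. We call it the *center* of $L$ with respect to $k$.

## 3 Reweighting algorithm

The algorithm keeps an affine subspace $L$ and a counter $k_i$ for each variable. If the center of $L$ lies in the cube, it solves (2.1). Otherwise some variable violates a bound, and its counter is increased. If that counter has already reached $n$, the variable is instead fixed at the bound it violates.

**Algorithm 3.1** REWEIGHTING ALGORITHM

**Input:** $A$ and $b$.

**Output:** A solution of (2.1), or the answer that (2.1) has no 0,1-solution.

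$L:=\{y\mid Ay=b\}$ and $k:=\mathbf 1$.

**while** $L\neq\emptyset$

&emsp;**1.** Compute the center $x$ of $L$ with respect to $k$.

&emsp;**2. if** $\mathbf 0\le x\le\mathbf 1$ **then** return $x$.

&emsp;**3.** Choose any $i$ with $x_i\notin[0,1]$. Let $s(y)=y_i$ if $x_i<0$, and $s(y)=1-y_i$ if $x_i>1$.

&emsp;**4. if** $k_i<n$ **then** $k_i:=k_i+1$ **else** $L:=\{y\in L\mid s(y)=0\}$.

**end while**

Return "NO 0,1-SOLUTION."

The next lemma is the whole analysis. Its point is that the weights grow quadratically in the counters, while the maximum of $f_k$ over $L$ grows at most linearly.

**Lemma 3.1** *Initially, and after every execution of step 4, the following statements hold:*

*1) $f_k(y)<k_1+\dots+k_n$ for all $y\in L$.*

*2) Every 0,1-solution of (2.1) belongs to $L$.*

**Proof.** Initially $f_k(y)\le n/4<n$ for every $y$, and part 2 is clear. Suppose that both parts hold at the start of an iteration which reaches step 4. We have $s(x)<0$, so $s(y)\ge0$ implies $|y_i-x_i|=s(y)-s(x)\ge s(y)$. By (2.3),

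$$f_k(y)\le f_k(x)-k_i^2\,s(y)^2\qquad\text{for all } y\in L \text{ with } s(y)\ge0. \tag{3.1}$$

*The counter is increased.* Then $L$ is unchanged, so part 2 persists. The sum of the counters grows by one. For part 1 it is therefore enough to show that $f_{k+e_i}(y)\le f_k(x)+1$ for all $y\in L$. Writing $s=s(y)$, we have

$$f_{k+e_i}(y)=f_k(y)+(2k_i+1)\,s(1-s).$$

If $s<0$, the last term is negative, and $f_{k+e_i}(y)\le f_k(y)\le f_k(x)$. If $s\ge0$, put $t=(k_i+1)s$. Then (3.1) gives

$$f_{k+e_i}(y)-f_k(x)\le(2k_i+1)s-(k_i+1)^2s^2\le 2t-t^2\le1.$$

*The variable is fixed.* Then $k$ is unchanged and $L$ shrinks, so part 1 persists. In this case $k_i=n$, and no counter exceeds $n$. If a 0,1-vector $z$ in the old subspace had $s(z)=1$, then (3.1) and part 1 would give

$$0=f_k(z)\le f_k(x)-n^2<k_1+\dots+k_n-n^2\le0,$$

a contradiction. So every such $z$ has $s(z)=0$ and remains in $L$. ∎

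## 4 Strongly polynomial bound

It remains to count the operations.

**Theorem 4.1** *Let $A$ be an integer $m\times n$ matrix of rank $m$ and $b$ an integer vector. The* REWEIGHTING ALGORITHM *returns a solution of $Ax=b$, $\mathbf 0\le x\le\mathbf 1$, or correctly reports that this system has no 0,1-solution. It is strongly polynomial and performs $O(n^5)$ arithmetic operations.*

**Proof.** A returned point lies in the cube and in $L\subseteq\{y\mid Ay=b\}$. The negative answer is given only when $L=\emptyset$, and is then correct by part 2 of Lemma 3.1.

An index $i$ is chosen at most $n-1$ times to increase its counter and at most once to fix its variable, since afterwards every center has $x_i\in\{0,1\}$. Hence there are at most $n^2+1$ iterations.

We store $L$ as a system $By=d$ of at most $n$ independent equations. Each is an equation of $Ay=b$ or has the form $y_i=0$ or $y_i=1$. An iteration needs one Gaussian elimination to solve (2.2). If it adds an equation, a second one tests consistency and selects independent rows. Both systems have at most $2n$ equations and unknowns, so an iteration takes $O(n^3)$ operations. Their coefficients are entries of $A$ and $b$ or integers between $0$ and $2n^2$. By Subsection 2.1, all computed numbers have polynomial size. ∎

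**Remark.** *The bound in [5, Theorem 5.1] is $O\big(n^{3+\frac{3}{2\log_2(1+\theta)}}\big)$ with $1<1+\theta<\sqrt2$, so its exponent exceeds $6$. Theorem 4.1 therefore gives that result in full. The two corollaries below are supplements.*

**Corollary 4.1** *Under the assumptions of Theorem 4.1, the algorithm has a strongly polynomial implementation with $O(n^4)$ arithmetic operations.*

**Proof.** Let $M$ be the matrix of (2.2). We maintain $\Delta=\det M$ and $N=\Delta M^{-1}$, from which the center is obtained in $O(n^2)$ operations. At the start, and after each of the at most $n$ changes of $L$, we use Gaussian elimination as before. This costs $O(n^4)$ in total.

Increasing $k_i$ replaces $M$ by $M'=M+\delta e_ie_i^T$, where $\delta=4k_i+2$. Both matrices are nonsingular by Proposition 2.1. The rank-one formulas for the determinant and the inverse (Sherman–Morrison) give

$$\Delta'=\Delta+\delta N_{ii},\qquad N'=\frac{\Delta'N-\delta\,(Ne_i)(e_i^TN)}{\Delta}.$$

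There are fewer than $n^2$ such updates, and each takes $O(n^2)$ operations. Up to sign, $\Delta'$ and the entries of $N'$ are minors of $M'$. So the division is exact, and all numbers are integers of polynomial size. ∎

The same invariant recovers [5, Corollary 5.1], which concerns systems that need not have a 0,1-solution.

**Corollary 4.2** *Let $A$ and $b$ be as in Theorem 4.1. Suppose that for each $j$ the system (2.1) has a solution with $x_j\le\frac12$ and a solution with $x_j\ge\frac12$. Then a solution can be found by a strongly polynomial algorithm in $O(n^4)$ arithmetic operations.*

**Proof.** Replace the test $k_i<n$ at step 4 by $k_i<4n$. Part 1 of Lemma 3.1 and the inequality (3.1) remain valid, because their proofs do not involve the threshold. Suppose that a variable is about to be fixed for the first time. Then $k_i=4n$, and $L$ still contains all solutions of (2.1). By assumption, one of them, say $z$, has $s(z)\ge\frac12$. Hence

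$$0\le f_k(z)\le f_k(x)-4n^2<k_1+\dots+k_n-4n^2\le0,$$

which is impossible. So $L$ never changes, and the algorithm returns a solution after fewer than $4n^2$ increases of the counters. The implementation in Corollary 4.1 gives the stated bound. ∎
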